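# Learning Mixtures of Exponential Families with Arbitrary Latent Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of bounded-support pairwise exponential families whose components share an interaction matrix and differ in their linear parameters, or fields. Existing methods rely on structure in the latent variable, such as few states, low rank, or a known class of label sequences. We show that for continuous observations no such structure is needed. If the fields are bounded, then the interaction matrix, the mixing distribution and the counterfactual laws are all identified, even when every sample has its own field. With $K\le\infty$ components, arbitrary labels and no separation, the minimax entrywise error from $n$ samples has order
$$\min\{Kn^{-1/(2K)},\ \log\log n/\log n\}.$$
A semidefinite estimator attains this rate in dimension $t$, with $n$ replaced by $n/\log t$. In particular, a graph with edges of constant strength can be recovered from $O(\log t)$ samples under arbitrary bounded confounding. The second rate persists when the node potentials are unknown and one endpoint of the edge is binary. On a grid of $q$ points identification fails, and the optimal error has order $1/q+\log\log n/\log n$.

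## I. Introduction

Two observed variables may be dependent because they interact, or because a latent variable acts on both. Separating these explanations is a basic task in mixture learning, graphical model selection and causal inference. The usual approach assumes that the latent variable is simple enough to be learned along with the interactions.

We consider the model in which, given the latent variable, the observation follows a pairwise exponential family. The interactions are common to all samples, and the latent variable sets the local fields. This model describes treatment–outcome panels with unit-level confounders [2], [3] and physical devices whose fields fluctuate between readouts [4].

Sood and Shah [1] learn this model when it has two components and the label sequence belongs to a known class of logarithmic cardinality $O(n^\zeta)$, $\zeta<1$. That condition excludes independent labels. They leave open the treatment of more components and of overlapping components, as well as counterfactual identification and the recovery of a general confounder. We ask what can be learned when nothing is known about the fields except a bound on their size.

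The answer depends on the alphabet. A bounded latent field changes the log odds of $Y_b$ by a bounded amount, whatever the value $y$ of $Y_a$. An interaction changes the same log odds linearly in $y$. Over the bounded range of the data, the two effects can look alike. But the log odds is an analytic function of $y$, so if $Y_a$ is continuous, the data determine it far outside that range. There the linear effect dominates.

**Contributions.** Theorems 1 and 4 show that, under arbitrary bounded fields, an interaction is identifiable if and only if at least one of its endpoints has an infinite alphabet. Theorem 1 also identifies the law of the latent field and the effect of interventions on continuous outcomes.

Theorem 2 gives a finite-sample guarantee for observations in an interval. The estimator computes neither labels nor partition functions. It needs no separation, minimum weight, sparsity or high-temperature condition, and it adapts to the number of components. Theorem 4 shows that its dependence on $n$ and $K$ is optimal, uniformly over $1\le K\le\infty$.

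Theorem 3 treats unknown node potentials, binary treatments and finite grids. Corollary 1 gives finite-sample estimates of counterfactual means.

**Related Work.** The closest works are [1] and that of Shah, Dwivedi, Shah and Wornell [3]. Both fit a field to each sample, and their bounds depend on the entropy of a known class. Other approaches use low-rank latent effects [5], [6], a small number of components with rank conditions [7], or ferromagnetic interactions [8]. We do not estimate the individual fields, and so we do not have to limit their complexity.

Several of our tools are borrowed. Lindsay [9] estimated the common variance of a univariate Gaussian mixture as the largest value that keeps a deconvolved moment matrix positive semidefinite. Wu and Yang [10] proved the rate $Kn^{-1/(2K)}$ for that variance and used Gauss quadrature for lower bounds. We show that an interaction acts like such a variance, and we remove the other $t-2$ coordinates at a logarithmic cost in samples. The required moments come from integration by parts, as in score matching [11].

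Gassiat, Le Corff and Lehéricy [12] use the growth of Laplace transforms for identification in deconvolution. Our log-odds argument is a form of identification at infinity [13], in which the distant point is reached by analytic extrapolation [14]. Extrapolation is also used in [15] to identify treatment effects without overlap.

**Organization.** Section II gives the model and assumptions. Section III describes the estimators and states the results. The proofs are in the appendix.

**Notation.** We write $[t]=\{1,\dots,t\}$. Superscripts index samples and subscripts index coordinates. The sample average is $\widehat{\mathbb E}$, and $g$ is a standard Gaussian variable. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. The constants $C,c>0$ may change from line to line. They depend only on the bounds $\alpha,\beta$ below, and also on $\kappa$ in Theorem 3.

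## II. Setup

### A. Model

Let $t\ge2$, and let $\mu_1,\dots,\mu_t$ be reference probability measures on $\mathbb R$. Given fields $\gamma^{(1)},\dots,\gamma^{(n)}\in\mathbb R^t$, the observations $Y^{(1)},\dots,Y^{(n)}$ are independent. With respect to $\bigotimes_s\mu_s$, the density of $Y^{(k)}$ is $f(\cdot\mid\gamma^{(k)})$, where
$$f(y\mid\gamma)\propto\exp\{y^\top\gamma+y^\top\Theta y\}.\tag{1}$$
The matrix $\Theta$ is symmetric with zero diagonal. The fields may be fixed or random, with any dependence among them.

A mixing distribution $\nu$ defines a pair $(\gamma,Y)$ by $\gamma\sim\nu$ and $Y\sim f(\cdot\mid\gamma)$. In the finite-sample upper bounds we condition on the fields and let $\nu$ be their empirical distribution. Then $\widehat{\mathbb E}\phi(Y)$ is an average of independent variables, and its mean is $\mathbb E\phi(Y)$.

The model of [1] has uniform reference measures and two possible fields. An unknown $\mu_s$ represents an unknown shared node potential, such as a diagonal quadratic term.

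### B. Representative Examples

*Causal inference with unobserved confounding.* Split the coordinates into treatments $I$ and outcomes $O$, and let the field be a function of a confounder of any dimension. As in [1]–[3], an intervention sets $Y_I=y_I^\circ$ and draws $Y_O$ from the conditional law of (1) given $y_I^\circ$ and the unit's own field.

*Fluctuating fields.* In the noise model of [4], each site has its own field noise, redrawn at every readout. Even two noise levels per site give $2^t$ components.

*Hidden nodes.* Suppose that any number of coordinates of (1) are unobserved. Conditioning on them only changes the fields of the others. Our results then apply to the interactions among the observed coordinates, with $\alpha$ below replaced by $\alpha+2\beta$.

### C. Key Assumptions

**Assumption 1.** Each $\mu_s$ is supported in $[-1,1]$ and is not a point mass.

**Assumption 2.** For constants $\alpha,\beta>0$, every field satisfies $\|\gamma\|_\infty\le\alpha$, and every row satisfies $\|\Theta_s\|_1\le\beta$.

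Up to rescaling, both are assumed in [1]. We put $R=\alpha+2\beta$.

### D. Goal

We want to estimate all entries of $\Theta$ simultaneously, and to determine which counterfactual quantities the data identify. We do not seek the labels, which cannot be recovered when components overlap.

For a failure probability $\delta\in(0,1)$, define
$$N=\frac{n}{\log(t/\delta)},\qquad r(N,K)=\min\Big\{KN^{-1/(2K)},\ \frac{\log\log N}{\log N}\Big\}.$$
The first term is omitted when $K=\infty$. We assume $N\ge16$.

## III. Main Results

### A. Estimation Algorithm

Both estimators treat one pair $a\ne b$ at a time. Write $\theta=2\Theta_{ab}$.

*Moment estimator.* Here each $\mu_s$ is uniform on $[-1,1]$. Fix a degree $m\ge1$ and a set $S$ with $\{a,b\}\subseteq S\subseteq[t]$. Let $\mathcal P_d$ be the space of polynomials of total degree at most $d$ in $y_S$ and an auxiliary variable $v$. For a candidate value $\vartheta\in[-2\beta,2\beta]$, put
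$$\chi(y)=(1-y_a^2)^{2m}(1-y_b^2)^{2m},\qquad \mathcal A_\vartheta\phi=-(\partial_a+\partial_b)\phi-\vartheta(y_a+y_b)\phi .$$
Define a linear functional on $\mathcal P_{2m}$ by its values on monomials:
$$\widehat M_\vartheta\big(v^ih(y)\big)=\widehat{\mathbb E}\big[\mathcal A_\vartheta^i(\chi h)(Y)\big].\tag{2}$$

Let $B=10m+4\beta$ and $\eta=7\cdot16^m\sqrt{m/N}$. Call $\vartheta$ *feasible* if some linear functional $L$ on $\mathcal P_{2m}$ satisfies
$$\begin{aligned}L(P^2)&\ge0&&\text{for all }P\in\mathcal P_m,\\ |L(v^ih)-\widehat M_\vartheta(v^ih)|&\le\eta B^i&&\text{for all monomials }v^ih\in\mathcal P_{2m}.\end{aligned}\tag{3}$$
This is a semidefinite feasibility problem. Let $\widehat\theta(m,S)$ be the largest feasible point of the grid $\{-2\beta+4\beta j/n:0\le j\le n\}$, or $-2\beta$ if there is none.

Choose an integer $\bar m\ge0$, which controls the running time, and let $m_*=\max\{1,\lfloor\log N/(4\log\log N)\rfloor\}$. The estimate is
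$$\widehat\Theta_{ab}=\tfrac12\min\big\{\widehat\theta(m_*,\{a,b\}),\ \widehat\theta(1,[t]),\dots,\widehat\theta(\bar m,[t])\big\}.\tag{4}$$

Up to factors polynomial in $\log n$, the whole matrix takes time $nt^2$ when $\bar m=0$, and $nt^{O(\bar m)}$ otherwise. Approximate solvers suffice, since accepting solutions of (3) with tolerance $2\eta$ only changes constants.

*Extrapolation estimator.* Here the reference measures may be unknown. The estimator uses $R$ and a resolution $q\in[2,\infty]$, with $q=\infty$ for a continuous coordinate. Put
$$D=\Big\lfloor\min\Big\{\frac q4,\frac{\log N}{8\log\log N}\Big\}\Big\rfloor,\qquad T=\Big\lfloor\frac D{30R+1}\Big\rfloor .$$

1. Partition $[-1,1]$ into $T$ equal intervals. Let $J_-$ and $J_+$ be the leftmost and rightmost intervals that contain at least $n/T^2$ of the values $Y_b^{(k)}$. Let $c_\pm$ be their centers.

2. Consider functions $\widehat F_\pm(y)=\sum_u\widehat\rho_\pm(u)e^{uy}$, where $u$ ranges over the multiples of $R/n$ in $[-R,R]$. The coefficients of the two functions are nonnegative and together sum to one. Choose them to minimize
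$$\max_w\Big|\widehat{\mathbb E}\Big[e^{wY_a}\Big(\widehat F_-(Y_a)\mathbf 1\{Y_b\in J_+\}-\widehat F_+(Y_a)\mathbf 1\{Y_b\in J_-\}\Big)\Big]\Big|,\tag{5}$$
where $w$ ranges over the multiples of $R/n$ in $[-2R,2R]$. This is a linear program.

3. With $\widehat\Lambda=\log(\widehat F_+/\widehat F_-)$, output
$$\widetilde\Theta_{ab}=\frac{\widehat\Lambda(T)-\widehat\Lambda(0)}{2T(c_+-c_-)},$$
clipped to $[-\beta,\beta]$. Output zero if any step is undefined.

Thus we fit the log odds of $J_+$ against $J_-$ on the observed range, and read its slope over the longer range $[0,T]$.

### B. Guarantees

**Identification.** We first suppose that the law of $Y$ is known exactly.

**Theorem 1 (Identification under arbitrary bounded fields).** *Consider two models $(\Theta,\nu,\{\mu_s\})$ and $(\Theta',\nu',\{\mu_s'\})$ that satisfy Assumptions 1 and 2.*

*(a) If $\mu_a$ has infinite support and $(Y_a,Y_b)$ has the same law in both models, then $\Theta_{ab}=\Theta'_{ab}$.*

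*(b) Let $O\subseteq[t]$, and suppose that $\mu_s=\mu_s'$ has infinite support for each $s\in O$. If $Y$ has the same law in both models, then the rows of $\Theta$ and $\Theta'$ indexed by $O$ agree, and so do the joint laws of $(Y,\gamma_O)$.*

With $O=[t]$, part (b) identifies the entire mixing distribution. With $O$ the set of outcomes, it identifies the outcome law under every intervention, both in the population and given a unit's observed record. The treatments may be binary.

**Finite-Sample Guarantees.** The difficulty of estimating $\Theta_{ab}$ is governed by
$$\omega_m(a,b)=\min_{w_1,\dots,w_m\in[-2\alpha,2\alpha]}\Big(\frac1n\sum_{k=1}^n\prod_{j=1}^m\big(\gamma_a^{(k)}+\gamma_b^{(k)}-w_j\big)^2\Big)^{1/m}.$$
This quantity vanishes if $\gamma_a+\gamma_b$ takes at most $m$ values.

**Theorem 2 (Recovery with arbitrary labels).** *Let each $\mu_s$ be uniform on $[-1,1]$, and let Assumption 2 hold. For every sequence of fields, with probability at least $1-\delta$, the estimator (4) satisfies*
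$$|\widehat\Theta_{ab}-\Theta_{ab}|\le C\min\Big\{\frac{\log\log N}{\log N},\ \min_{1\le m\le\bar m}\Big(\frac{\omega_m(a,b)}m+mN^{-1/(2m)}\Big)\Big\}$$
*for all $a\ne b$. In particular, the error is always at most $Cr(N,\infty)$. It is at most $Cr(N,K)$ if there are at most $K\le\bar m$ distinct fields.*

**Example 1 (Two components).** For two components with independent labels, $\bar m=2$ gives entrywise error $O(N^{-1/4})$ in polynomial time. The bound is uniform in the weights and the separation.

**Example 2 (Two noise levels per site).** Suppose each $\gamma_s$ takes two unknown values, in any pattern across sites and samples. There may be $2^t$ components, but $\omega_4(a,b)=0$ for every pair. Hence $\bar m=4$ gives error $O(N^{-1/8})$.

The next result does not require the reference measures to be known.

**Theorem 3 (Unknown node potentials and general alphabets).** *Let Assumptions 1 and 2 hold, and fix $\kappa\ge1$ and $q\in[2,\infty]$. Consider the pairs $a\ne b$ for which*
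$$\mu_a(J)\le\kappa|J|+1/q\ \text{ for every interval }J,\qquad \operatorname{Var}(\mu_b)\ge1/\kappa.\tag{6}$$
*For every sequence of fields, with probability at least $1-\delta$, all such pairs satisfy*
$$|\widetilde\Theta_{ab}-\Theta_{ab}|\le C\Big(\frac1q+\frac{\log\log N}{\log N}\Big).$$

The first condition in (6) holds with $q=\infty$ for any bounded density, including the uniform density on any set of positive measure. It also holds for the uniform law on the *$q$-point grid* $\{-1+2j/(q-1):0\le j<q\}$. The second condition allows a binary coordinate.

**Lower Bounds.** The preceding rates cannot be improved, even when the reference measures are known.

**Theorem 4 (Optimality).** *Fix any reference measures that satisfy Assumption 1.*

*(a) Let $n\ge16$ and $1\le K\le\infty$. For every estimator $\check\Theta$, there is a model satisfying Assumption 2, with fields drawn independently from a law with at most $K$ atoms, under which*
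$$\mathbb P\big(|\check\Theta_{12}-\Theta_{12}|\ge c\,r(n,K)\big)\ge1/3.$$

*(b) If $\mu_1$ and $\mu_2$ have finite supports, there are two models satisfying Assumption 2 with the same law of $Y$ and different values of $\Theta_{12}$. If both supports are the $q$-point grid, these values differ by at least $c/q$.*

*Implications.* For fixed $t$, the minimax error on an interval has order $r(n,K)$. On the uniform $q$-point grid, with unrestricted bounded fields, it has order $1/q+r(n,\infty)$. Some restriction on the latent variable is therefore necessary for binary readouts, such as those of a quantum annealer. The proof of Theorem 4 also shows that fields with Gaussian tails can destroy identification on every alphabet.

Suppose every nonzero entry of $\Theta$ has magnitude at least $\varepsilon\le1/2$. In the setting of Theorem 2, thresholding at $\varepsilon/2$ recovers the graph once
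$$n\ge e^{C\varepsilon^{-1}\log(1/\varepsilon)}\log(t/\delta).$$
This needs only $\bar m=0$. With $K\le\bar m$ components, $n\ge(CK/\varepsilon)^{2K}\log(t/\delta)$ suffices.

Finally, we estimate counterfactual means. Let $\lambda(u)$ be the mean of the density proportional to $e^{uy}$ on $[-1,1]$, and let $U_a=\gamma_a+2\sum_s\Theta_{as}Y_s$. For $y^\circ\in[-1,1]$, define
$$\Psi_{ab}=\mathbb E\,\lambda\big(U_a+2\Theta_{ab}(y^\circ-Y_b)\big).$$
This is the mean of $Y_a$ when $Y_b$ is set to $y^\circ$ and each unit keeps its field and its other coordinates. For $t=2$ it is the usual interventional mean.

**Corollary 1 (Counterfactual means).** *In the setting of Theorem 2, fix $y^\circ$. There are estimates $\widehat\Psi_{ab}$ such that, with probability at least $1-\delta$, all $a\ne b$ satisfy*
$$|\widehat\Psi_{ab}-\Psi_{ab}|\le4|\widehat\Theta_{ab}-\Theta_{ab}|+CN^{-c/\log\log N}.$$

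## IV. Conclusions

For continuous pairwise exponential families, bounded latent fields do not prevent identification of the shared interactions. The complexity of the latent variable determines the rate, which is polynomial for a fixed number of components and logarithmic in the worst case. For finite alphabets, a nonzero ambiguity remains.

We have not determined rates for the full mixing distribution, or whether the factor $\log t$ is necessary for every $K$. It is also open whether the $K$-component rate can be attained in time polynomial in both $t$ and $K$.

## Appendix

## V. Proof of Theorem 1

Fix $a\ne b$ and let $X$ collect the other coordinates. Put $V_a=\gamma_a+2\sum_{s\ne a,b}\Theta_{as}Y_s$, and define $V_b$ in the same way. Given $(\gamma,X)$, the pair $(Y_a,Y_b)$ has density proportional to
$$\exp\{\theta y_ay_b+V_ay_a+V_by_b\},\qquad\text{where } |V_a|,|V_b|\le R-|\theta|.\tag{7}$$
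Averaging over $(\gamma,X)$ gives the marginal density
$$e^{\theta y_ay_b}\int e^{vy_a+v'y_b}\rho(dv,dv'),$$
where $\rho$ is a finite positive measure on $\{|v|,|v'|\le R-|\theta|\}$.

For a set $J$ with $\mu_b(J)>0$, and for every real $\xi$, define
$$F_J(\xi)=\int_J\int e^{\theta\xi y'+v\xi+v'y'}\rho(dv,dv')\,\mu_b(dy').$$
Since $|v+\theta y'|\le R$, there is a finite positive measure $\rho_J$ such that
$$F_J(\xi)=\int_{[-R,R]}e^{u\xi}\rho_J(du),\qquad \mathbb P(Y_a\in dy,\,Y_b\in J)=F_J(y)\,\mu_a(dy).\tag{8}$$

**Lemma 1.** *Let $T>0$, and let $J_\pm\subseteq[c_\pm-1/T,c_\pm+1/T]$ have positive $\mu_b$-measure. Write $F_\pm=F_{J_\pm}$ and $\Lambda=\log(F_+/F_-)$. Then*
$$|\Lambda(T)-\Lambda(0)-\theta T(c_+-c_-)|\le4R.$$

*Proof.* For $0\le\xi\le T$ and $y'\in J_\pm\cap[-1,1]$,
$$|\theta\xi(y'-c_\pm)+v'y'|\le|\theta|+|v'|\le R.$$
Hence $F_\pm(\xi)$ is within a factor $e^R$ of $e^{\theta\xi c_\pm}\mu_b(J_\pm)\int e^{v\xi}d\rho$. Apply this to the four terms of $\Lambda(T)-\Lambda(0)$. The factors $\mu_b(J_\pm)$ and $\int e^{v\xi}d\rho$ cancel. ∎

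*Part (a).* Both $\mu_b$ and $\mu_b'$ are equivalent to the law of $Y_b$. Choose $c_-<c_+$ in their common support, and take $J_\pm=[c_\pm-1/T,c_\pm+1/T]$.

By (8), $F_\pm\mu_a=F'_\pm\mu'_a$, where primes refer to the second model. Therefore $F_+F'_--F_-F'_+$ vanishes $\mu_a$-almost everywhere. This function extends to an entire function, and the support of $\mu_a$ has an accumulation point, so it vanishes identically.

The two models thus have the same $\Lambda$. Lemma 1 gives $|\theta-\theta'|\,T(c_+-c_-)\le8R$ for every $T$, so $\theta=\theta'$.

*Part (b).* The rows agree by part (a). Let $I=[t]\setminus O$. Given $Y_I=x$, the density of $Y_O$ is
$$e^{y^\top\Theta_{OO}y+2y^\top\Theta_{OI}x}\int e^{y^\top\gamma_O}\,\frac{\mathbb P(d\gamma_O\mid Y_I=x)}{Z(\gamma_O,x)}.$$
Here $Z$ is the normalizing constant of the conditional law, and it is the same function in both models.

For almost every $x$, the two integrals therefore agree on $\prod_{s\in O}\operatorname{supp}\mu_s$. Analytic continuation, one coordinate at a time, shows that they agree everywhere. A compactly supported measure is determined by its Laplace transform, so the laws of $\gamma_O$ given $Y_I$ agree. The law of $Y_O$ given $(Y_I,\gamma_O)$ is also the same in both models. ∎

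## VI. Proof of Theorem 2

Fix $a,b,m,S$. Write $\sigma=y_a+y_b$ and $W=V_a+V_b$. Let $M_\vartheta$ be the functional (2) with $\mathbb E$ in place of $\widehat{\mathbb E}$.

For real $\tau$, let $\mathcal H_\tau=\exp(\tau\partial_v^2)$ act on polynomials. Its inverse is $\mathcal H_{-\tau}$. For $\tau\ge0$,
$$\mathcal H_\tau P(v,y)=\mathbb E_g\,P(v+\sqrt{2\tau}\,g,\,y).$$
The next lemma shows that underestimating $\theta$ adds Gaussian noise to $W$, while overestimating it removes Gaussian noise.

**Lemma 2.** *Let $\Delta=\vartheta-\theta$. For every $P\in\mathcal P_{2m}$,*
$$M_\vartheta(P)=\mathbb E\big[\chi(Y)\,(\mathcal H_{-\Delta}P)\big(W-\Delta(Y_a+Y_b),\,Y\big)\big].$$

*Proof.* It suffices to take $P=v^ih(y)$. Condition on $(\gamma,X)$, and let $p$ be the normalized density (7). With $\partial=\partial_a+\partial_b$, the formal adjoint of $\mathcal A_\vartheta$ is
$$\mathcal A_\vartheta^\dagger=\partial-\vartheta\sigma=e^{\vartheta y_ay_b}\,\partial\,e^{-\vartheta y_ay_b}.$$
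For $j<2m$, the polynomial $\mathcal A_\vartheta^j(\chi h)$ is divisible by $(1-y_a^2)(1-y_b^2)$. Integration by parts over the square therefore has no boundary terms, and
$$\int\mathcal A_\vartheta^i(\chi h)\,p=\int\chi h\,(\mathcal A_\vartheta^\dagger)^ip.$$

Shifting both $y_a$ and $y_b$ by $\xi$ multiplies $e^{-\vartheta y_ay_b}p$ by $\exp\{\xi(W-\Delta\sigma)-\Delta\xi^2\}$. Differentiating $i$ times at $\xi=0$ gives
$$(\mathcal A_\vartheta^\dagger)^ip=p\cdot(\mathcal H_{-\Delta}v^i)\big|_{v=W-\Delta\sigma}.$$
Average over $(\gamma,X)$. ∎

**Lemma 3.** *With probability at least $1-\delta$, the bound*
$$|\widehat M_\vartheta(v^ih)-M_\vartheta(v^ih)|\le\eta B^i$$
*holds simultaneously for all $a,b,m,S$, all $|\vartheta|\le2\beta$, and all monomials $v^ih\in\mathcal P_{2m}$.*

*Proof.* Consider the event that, for every $m$, each monomial in $Y$ of degree at most $10m$ has empirical mean within $7\sqrt{m/N}$ of its expectation. By Hoeffding's inequality and $t+1\le t^2$, this event fails with probability at most
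$$\sum_{m\ge1}2(t+1)^{10m}(\delta/t)^{49m/2}\le\delta.$$

The polynomials $\mathcal A_\vartheta^j(\chi h)$, for $j\le i$, have degree at most $10m$. On such polynomials, $\mathcal A_\vartheta$ increases $\|\cdot\|_1$ by a factor of at most $10m+4\beta=B$. Since $\|\chi h\|_1=16^m$, we have $\|\mathcal A_\vartheta^i(\chi h)\|_1\le16^mB^i$. The claim follows. ∎

We work on the event of Lemma 3.

*(a) Every $\vartheta\le\theta$ is feasible.* In this case $\mathcal H_{-\Delta}$ is a Gaussian average. Lemma 2 gives $M_\vartheta(P^2)\ge0$, so $L=M_\vartheta$ satisfies (3). Consequently,
$$\widehat\theta(m,S)\ge\theta-4\beta/n.\tag{9}$$

*(b) A feasible $\vartheta$ cannot be much larger than $\theta$.* Let $L$ satisfy (3), with $0<\Delta\le4\beta$. For $P=\sum c_{i,h}v^ih$, define the submultiplicative norm $\|P\|_B=\sum|c_{i,h}|B^i$. Then
$$|L(P)-M_\vartheta(P)|\le2\eta\|P\|_B.\tag{10}$$

Take affine functions $\ell_1,\dots,\ell_m$ of $y_S$ with $\|\ell_j\|_1\le2R$, and set
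$$Q(v,y)=\prod_{j=1}^m\big(v-\ell_j(y)\big),\qquad \widetilde Q(v,y)=Q(v+\Delta\sigma,y),\qquad P=\mathcal H_\Delta(\widetilde Q^2)-m!\,(2\Delta)^m.$$
For a polynomial $\phi$, its Hermite expansion gives $\mathbb E\phi(g)^2=\sum_j(\mathbb E\phi^{(j)}(g))^2/j!$. Apply this to $\phi(g)=\widetilde Q(v+\sqrt{2\Delta}\,g,y)$. Since $\partial_v^m\widetilde Q=m!$, the term $j=m$ equals $m!(2\Delta)^m$. Hence
$$P=\sum_{j=0}^{m-1}\frac{(2\Delta)^j}{j!}\big(\mathcal H_\Delta\partial_v^j\widetilde Q\big)^2 .$$
This is a sum of squares of elements of $\mathcal P_m$, so $L(P)\ge0$. On the other hand, Lemma 2 gives
$$M_\vartheta(P)=\mathbb E[\chi\,Q(W,Y)^2]-m!\,(2\Delta)^m\,\mathbb E\chi.$$
Using (10) and $\chi\le1$, we obtain
$$m!\,(2\Delta)^m\,\mathbb E\chi\le\mathbb E\,Q(W,Y)^2+2\eta\|P\|_B.\tag{11}$$

We now bound $\|P\|_B$ and $\mathbb E\chi$. For $i\le2m$, Minkowski's inequality and $\mathbb E|g|^i\le i^{i/2}$ give
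$$\|\mathcal H_\Delta v^i\|_B=\mathbb E(B+\sqrt{2\Delta}\,g)^i\le(B+\sqrt{2\Delta i})^i\le4^mB^i.$$
Also $\|\widetilde Q\|_B\le(B+8\beta+2R)^m$. It follows that $\|P\|_B\le(Cm)^{2m}$.

The normalized density (7) is at least $e^{-4R}$, and $\chi\ge(3/4)^{4m}$ on $[-\frac12,\frac12]^2$. Thus $\mathbb E\chi\ge c^m$.

Take $m$-th roots in (11), using $m!\ge(m/e)^m$ and $\eta^{1/m}\le CN^{-1/(2m)}$. This yields
$$\Delta\le C\Big(\frac{(\mathbb E\,Q(W,Y)^2)^{1/m}}m+mN^{-1/(2m)}\Big).\tag{12}$$

*(c) Concluding.* For $S=[t]$, let $w_1,\dots,w_m$ attain $\omega_m(a,b)$, and choose
$$\ell_j(y)=w_j+2\sum_{s\ne a,b}(\Theta_{as}+\Theta_{bs})y_s.$$
Then $\|\ell_j\|_1\le2R$ and $Q(W,Y)=\prod_j(\gamma_a+\gamma_b-w_j)$. The numerator in (12) is therefore $\omega_m(a,b)$.

For $S=\{a,b\}$ and $m=m_*$, choose $\ell_j=0$. Since $|W|\le2R$, the numerator is at most $4R^2$. If $\log N\ge4\log\log N$, then $N^{-1/(2m_*)}\le(\log N)^{-2}\le m_*^{-2}$, so $\Delta\le C\log\log N/\log N$. Otherwise $N$ is bounded, and the same estimate follows from $\Delta\le4\beta$.

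The minimum in (4) satisfies all of these upper bounds, as well as the lower bound (9). The grid error $4\beta/n\le CN^{-1/2}$ is absorbed in the constant. ∎

## VII. Proof of Theorem 3

We may assume that $T$ exceeds a sufficiently large constant. Otherwise the claimed bound is at least $2\beta$ for a suitable $C$, and it holds by clipping. Since $T\le D\le\log N$, this also makes $N$ large.

*(a) Concentration.* Apply Hoeffding's inequality to $Y_a^j\mathbf 1\{Y_b\in J\}$ with tolerance $\sqrt{2(j+T+4)/N}$. Do this for every pair, every interval $J$ of the partition, and every $j\ge0$. The total failure probability is at most
$$\sum_{j\ge0}2t^2T(\delta/t)^{j+T+4}\le\delta.$$
Off this failure event, summing the exponential series gives
$$\sup_{|w|\le3R}\big|(\widehat{\mathbb E}-\mathbb E)\big[e^{wY_a}\mathbf 1\{Y_b\in J\}\big]\big|\le C\sqrt{T/N}\le\frac1{2T^2}.\tag{13}$$

*(b) The selected intervals.* By (13) with $w=0$, we have $\mathbb P(Y_b\in J_\pm)\ge1/(2T^2)$. The intervals to the left of $J_-$ or to the right of $J_+$ have total probability at most $2/T$. The density of $Y_b$ relative to $\mu_b$ is at least $e^{-2R}$, so
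$$e^{-2R}/\kappa\le\operatorname{Var}(Y_b)\le(c_+-c_-+1/T)^2+8/T.$$
Hence $c_+-c_-\ge c$.

By (8), $F_\pm(0)$ is within a factor $e^R$ of $\mathbb P(Y_b\in J_\pm)$. Therefore
$$F_\pm(0)\le e^R,\qquad F_\pm(\xi)\ge\frac{e^{-R(T+1)}}{2T^2}\quad\text{for }0\le\xi\le T.\tag{14}$$

*(c) The fit on the observed range.* Let $G=F_+\widehat F_--F_-\widehat F_+$. By (8), the population version of the expression inside the maximum in (5) is $|\int G(y)e^{wy}\mu_a(dy)|$. By (13), the empirical and population versions differ by at most $C\sqrt{T/N}$, uniformly over the coefficients.

Normalize $\rho_{J_+}$ and $\rho_{J_-}$ to have combined mass one, and round them to the grid. This gives a candidate whose population objective is at most $C/n$. Rounding $w$ to its grid also costs at most $C/n$. The minimizer therefore satisfies
$$\sup_{|w|\le2R}\Big|\int G(y)e^{wy}\mu_a(dy)\Big|\le C\sqrt{T/N}.$$

By (8) and (14), $G(y)=\int e^{wy}\pi(dw)$ for a signed measure $\pi$ on $[-2R,2R]$ of total variation at most $e^R$. Integrating the last bound against $|\pi|$ gives $\int G^2d\mu_a\le C\sqrt{T/N}$. Thus $|G|\le C(T/N)^{1/4}$ on a set $E\subseteq[-1,1]$ with $\mu_a(E)\ge3/4$.

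*(d) Extrapolation.* Put $d_0=1/(8\kappa D)$. By (6) and $D\le q/4$, any $D$ intervals of length $2d_0$ have total $\mu_a$-mass at most $1/2$. We can therefore choose, one at a time, $D+1$ points of $E$ that are pairwise at least $d_0$ apart.

For $0\le\xi\le T$, the absolute values of their Lagrange basis polynomials sum to at most
$$\sum_{j=0}^D\frac{(2T)^D}{d_0^D\,j!\,(D-j)!}\le(32e\kappa T)^D.$$
On $[-1,T]$ we have $|G^{(D+1)}|\le e^R(2R)^{D+1}e^{2RT}$. The interpolation remainder formula gives
$$|G(\xi)|\le C(T/N)^{1/4}(32e\kappa T)^D+e^{R+2RT}\Big(\frac{4eRT}{D+1}\Big)^{D+1}.$$

The first term is at most $N^{-1/8+o(1)}$, because $T^D\le N^{1/8}$ and $D=o(\log N)$. The second is at most $e^{R-(28R+1)T}$, because $D\ge(30R+1)T$ and $4e^2<30$. Since $T^2e^{2RT}=N^{o(1)}$ and $T$ is large,
$$|G(\xi)|\le\frac{e^{-R(2T+1)}}{8T^2}\quad\text{for }0\le\xi\le T.\tag{15}$$

*(e) Concluding.* One of $\widehat F_\pm(\xi)$ is at least $e^{-RT}/2$. By (14), the larger of $F_+\widehat F_-$ and $F_-\widehat F_+$ is at least twice the right side of (15). These two products are thus within a factor two of each other, so $|\widehat\Lambda(\xi)-\Lambda(\xi)|\le\log2$.

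Lemma 1 now gives
$$|\widetilde\Theta_{ab}-\Theta_{ab}|\le\frac{4R+2\log2}{2T(c_+-c_-)}\le\frac CT .$$
Finally, $T\ge c\min\{q,\log N/\log\log N\}$. ∎

## VIII. Proof of Theorem 4

Give coordinates $3,\dots,t$ zero fields and no interactions. For a finitely supported random variable $\xi$ and $\tau>0$, consider the two densities
$$p_\pm(y_1,y_2)\propto e^{\pm\tau y_1y_2}\;\mathbb E\,e^{\sqrt\tau\,\xi(y_1\mp y_2)}.\tag{16}$$
Each is a mixture of the form (1), with $\Theta_{12}=\pm\tau/2$ and fields $\sqrt\tau\,\xi\,(1,\mp1)$. The weight of a component is proportional to the probability of its atom times its partition function.

If $\xi$ is replaced by a standard Gaussian, both expressions in (16) equal $e^{\tau(y_1^2+y_2^2)/2}$. This is the Hubbard–Stratonovich identity, and it proves the remark about Gaussian tails. We look for bounded variables that imitate the Gaussian.

*Part (a).* Fix an integer $m\le K$, and let $\xi$ have the law of the $m$-point Gauss quadrature for $g$. We use the following classical properties [16]. This law is symmetric, is supported in $[-2\sqrt m,2\sqrt m]$, and matches the first $2m-1$ moments of $g$. It also satisfies $\mathbb E\phi(\xi)\le\mathbb E\phi(g)$ for polynomials with $\phi^{(2m)}\ge0$. Consequently,
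$$0\le e^{w^2/2}-\mathbb Ee^{w\xi}\le\sum_{j\ge m}\frac{(w^2/2)^j}{j!}\le e^{w^2/2}\frac{(w^2/2)^m}{m!}.$$

Choose
$$\tau=\min\Big\{\frac{m\,n^{-1/(2m)}}{16e},\ \frac{\alpha^2}{4m},\ 2\beta\Big\}.$$
Both models then satisfy Assumption 2. In (16) we have $w^2\le4\tau$. Each expression there is therefore $e^{\tau(y_1^2+y_2^2)/2}$ times a factor in $[1-\epsilon,1]$, where
$$\epsilon=\frac{(2\tau)^m}{m!}\le\frac1{8\sqrt n}.$$

After normalization, $|p_+/p_--1|\le(1-\epsilon)^{-2}-1\le3\epsilon$. The KL divergence between the laws of $n$ samples is thus at most $9n\epsilon^2\le9/64$. By Pinsker's inequality, their total variation distance is less than $1/3$. The events $|\check\Theta_{12}\mp\tau/2|<\tau/2$ are disjoint. Under one of the two models, the error is therefore at least $\tau/2$ with probability at least $1/3$.

It remains to choose $m$. Let $m_0=\lceil\log n/(2\log\log n)\rceil$. If $K<m_0$, take $m=K$, so that $1/m\ge\log\log n/\log n$. Otherwise take $m=m_0$, for which $mn^{-1/(2m)}\ge1/(2\log\log n)$ and $1/m\ge c\log\log n/\log n$. In both cases $\tau\ge c\,r(n,K)$.

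*Part (b).* Let $\mathcal W$ consist of zero and all the values $y_1\pm y_2$ on the two supports, and put $d=|\mathcal W|$. For the $q$-point grid, $d=2q-1$. We claim that there is an absolute constant $A$ such that, for every $0<\tau\le1$, some finitely supported $\xi$ satisfies
$$|\xi|\le A\sqrt d,\qquad \mathbb Ee^{\sqrt\tau w\xi}=\mathbb Ee^{\sqrt\tau wg}\quad\text{for all }w\in\mathcal W.$$
Given the claim, take $\tau=\min\{1,\alpha^2/A^2,2\beta\}/d$. Both models in (16) satisfy Assumption 2, they have the same law, and their interactions differ by $\tau$.

To prove the claim, we use the Turán–Nazarov inequality [17]. It states that there is an absolute constant $C_0$ with the following property. If $p(x)=\sum_{j=1}^dc_je^{\lambda_jx}$ has real exponents, and $E$ is a positive-measure subset of an interval $J$, then
$$\sup_J|p|\le e^{|J|\max_j|\lambda_j|}\big(C_0|J|/|E|\big)^{d-1}\sup_E|p|.$$

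Put $C_1=4+2C_0$ and $A=4C_1$, and suppose the claim fails. Then the vector of Gaussian expectations lies outside the compact convex hull of
$$\{(e^{\sqrt\tau wx})_{w\in\mathcal W}:|x|\le A\sqrt d\}.$$
Since $0\in\mathcal W$, separation gives a linear combination $p$ of these exponentials with $p>0$ on $[-A\sqrt d,A\sqrt d]$ and $\mathbb Ep(g)<0$.

Let $p_0>0$ be a median of $p$ under the uniform law on $[-\sqrt d,\sqrt d]$. Within that interval, each of the sets $\{p\ge p_0\}$ and $\{p\le p_0\}$ has length at least $\sqrt d$. The first set gives
$$\mathbb E\big[p(g);\,|g|\le A\sqrt d\big]\ge\frac{p_0}{\sqrt{2\pi}}\sqrt d\,e^{-d/2}.$$
For $|x|>A\sqrt d$, apply the inequality to the second set and $J=[-|x|,|x|]$. It gives $|p(x)|\le p_0e^{C_1\sqrt d|x|}\le p_0e^{x^2/4}$. Hence
$$\mathbb E\big[|p(g)|;\,|g|>A\sqrt d\big]\le\frac{2p_0}{\sqrt{2\pi}}\int_{A\sqrt d}^\infty e^{-x^2/4}dx\le\frac{p_0}{\sqrt{2\pi}}e^{-A^2d/4}.$$
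Together these bounds give $\mathbb Ep(g)>0$, a contradiction. ∎

## IX. Proof of Corollary 1

We may assume that $N$ is large, since otherwise the estimate zero suffices. In this proof, put
$$D=\Big\lfloor\frac{\log N}{8\log\log N}\Big\rfloor,\qquad \chi(y)=(1-y^2)^D,\qquad z(u)=\int_{-1}^1e^{uy}dy,\qquad z_\chi(u)=\int_{-1}^1\chi(y)e^{uy}dy.$$
For a polynomial $p$ of degree at most $D$, integration by parts gives
$$\mathbb E\big[\big(p(-\tfrac d{dy})\chi\big)(Y_a)\,\big|\,\gamma,(Y_s)_{s\ne a}\big]=p(U_a)\,z_\chi(U_a)/z(U_a).\tag{17}$$

On the rectangle $|\operatorname{Re}u|\le R+1$, $|\operatorname{Im}u|\le1$, we have $\operatorname{Re}e^{(u+x)y}\ge c$ for all real $|x|\le4\beta$ and $|y|\le1$. Also $\int_{-1}^1\chi\ge D^{-1/2}$. The function
$$u\mapsto\lambda(u+x)\,z(u)/z_\chi(u)$$
is therefore analytic on the rectangle and bounded by $C\sqrt D$.

A function that is analytic and bounded in a fixed ellipse around an interval has geometrically decaying Chebyshev coefficients [18, Theorem 8.1]. Its degree-$D$ Chebyshev truncation $p_x$ on $[-R,R]$ thus has error at most $Ce^{-cD}$, and $\|p_x\|_1\le C^D$.

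Let $\psi_x=p_x(-d/dy)\chi$. Then $|\psi_x|\le(CD)^D$ on $[-1,1]$. By (17), the conditional mean of $\psi_x(Y_a)$ is within $Ce^{-cD}$ of $\lambda(U_a+x)$.

For each of the $n+1$ grid values $\vartheta$, form the average $\widehat{\mathbb E}\,\psi_{\vartheta(y^\circ-Y_b)}(Y_a)$. By Hoeffding's inequality, with probability at least $1-\delta$, all these averages, for all pairs, are within
$$(CD)^D\sqrt{\log(nt/\delta)/n}\le N^{-1/8+o(1)}$$
of their means. Let $\widehat\Psi_{ab}$ be the average at the grid value $\vartheta=2\widehat\Theta_{ab}$.

The derivative of $\lambda$ is the variance of a law on $[-1,1]$, so $\lambda$ is $1$-Lipschitz. Replacing $\vartheta$ by $2\Theta_{ab}$ in $\mathbb E\lambda(U_a+\vartheta(y^\circ-Y_b))$ therefore costs at most $4|\widehat\Theta_{ab}-\Theta_{ab}|$. The approximation and sampling errors sum to at most $CN^{-c/\log\log N}$. ∎
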